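# Limited information sets a sharp floor on the perceptual bias of posterior-mean observers

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian models of perception, the bias of the posterior mean changes sign as the neural code is varied, and it vanishes to leading order when Fisher information is proportional to the prior (Morais & Pillow 2018, [1]). Here we ask how small any code can make this bias. For every prior on $\mathbb R^d$ with finite variance and finite entropy $h$, and every code carrying $I$ nats, we prove that the $L_r$ norm of the bias is at least $C_{d,r}\,e^{(h-2I)/d}$, with an explicit constant. In one dimension, the mean absolute bias is at least $e^{h-2I}/(\pi e)$. The bound holds at every noise level. For each such prior and each $1\le r\le\infty$, it is attained asymptotically as $I\to\infty$ by an exponential-family code built from entropic optimal transport. We then turn to the constraint $\int J^\beta\le c$ of power-law efficient coding. For bounded continuous priors on a bounded interval and any $\beta\ge1/2$, we find the exact asymptotics of the least mean absolute bias. Reaching it forces the limiting allocation $J\propto p$, whatever the value of $\beta$.

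## 1 Introduction

Perceptual estimates err systematically, and Bayesian observer models explain these errors through the interplay of a prior $p(x)$ with a noisy neural code. The systematic error at stimulus $x$ is the bias, $b(x)=\mathbb E[\hat x\mid x]-x$. The local precision of the code is its Fisher information $J(x)$, which sets the discrimination threshold $D(x)=J(x)^{-1/2}$ in suitable units. Wei and Stocker [2] proposed that the two are tied by

$$b(x)\propto\frac{d}{dx}D(x)^2.\tag{1}$$

Morais and Pillow [1] extended this law to the *power-law efficient codes* $J=k\,p^q$, where $k$ is the signal-to-noise ratio (SNR). In their simulations, the posterior mean is attracted to the prior when $q<1$ and repelled from it when $q>1$. At $q=1$ the constant in (1) crosses zero.

This suggests that bias can be designed away. How unbiased can a posterior-mean observer be, if it may choose any code within its resource budget, and which code should it choose? Here we give a lower bound valid for all codes and construct codes that meet it at high SNR. The least bias has the same order in the resources as the mean squared error. In particular, on an interval the code with $q=1$ still has mean absolute bias at least $(2-o(1))/k$.

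We begin with what is known about unbiased Bayesian estimates (Section 2). We then bound the bias in terms of mutual information (Section 3) and show that the bound is asymptotically attained (Section 4). Finally, we treat the one-dimensional problem under the Fisher information constraints of [1] (Section 5). Proofs are in the Supplementary Materials.

## 2 The unbiased exponent and the Blackwell–Girshick theorem

The stimulus $X\in\mathbb R^d$ has density $p$. **Throughout, $p$ has finite variance and finite differential entropy $h(p)$.** A *code* is any conditional distribution of a response $Y$ given $X$, with values in a standard Borel space. We write $I=I(X;Y)$ for its mutual information. The observer reports the posterior mean $\hat X=\mathbb E[X\mid Y]$, and

$$b(x)=\mathbb E[\hat X\mid X=x]-x,\qquad \|b\|_r=\big(\mathbb E|b(X)|^r\big)^{1/r}.$$

Here $|\cdot|$ is the Euclidean norm, and $\|b\|_\infty$ is the essential supremum of $|b(X)|$.

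For smooth one-dimensional models at high SNR, Prat-Carrabin and Woodford [3] derived the pointwise approximation

$$b\approx\frac1p\Big(\frac pJ\Big)',\qquad\text{which equals }\ \frac{q-1}{q}\,(D^2)'\ \text{ when }J=kp^q.\tag{2}$$

Hahn and Wei [4] obtained its analogues for other decoders. Equation (2) explains the zero crossing at $q=1$. Statisticians have studied the same cancellation with the code fixed and the prior free [5, 6].

On the other hand, a posterior mean under a proper prior cannot be exactly unbiased unless it is error-free. This classical theorem [7, 8] follows from the identity

$$-\mathbb E[b(X)\cdot u(X)]=\mathbb E[(X-\hat X)\cdot u(X)],\qquad u\in L_2(p).\tag{3}$$

For $u(x)=x-\mathbb EX$, the right side is the mean squared error. Cauchy–Schwarz and Shannon's lower bound on that error then give

$$\|b\|_2\ge\frac{d\,N\,e^{-2I/d}}{\sqrt{\operatorname{tr}\operatorname{Cov}X}},\qquad N=\frac{e^{2h(p)/d}}{2\pi e}.\tag{4}$$

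We will see that (4) has the wrong constant for every prior except an isotropic Gaussian. For priors with unbounded support, the same argument gives no bound on the mean absolute bias. General bias–variance inequalities such as those of [9] address a different question: they bound the variance of an estimator whose bias is assumed small. We know of no earlier determination of the least bias over codes.

## 3 A lower bound on the bias of every code

The right side of (3) is an average posterior covariance between $X$ and $u(X)$. We choose $u$ to be an optimal transport map.

Fix $1\le r\le\infty$, and let $1/r+1/s=1$. Define a *reference density* $\nu$ on $\mathbb R^d$ by

$$\nu(y)\propto e^{-|y|^s/s}\quad(r>1),\qquad \nu\text{ uniform on the unit ball}\quad(r=1).$$

If $\omega_d$ is the volume of the unit ball, then $e^{h(\nu)}=\omega_d\,\Gamma(1+d/s)\,(es)^{d/s}$, read as $\omega_d$ when $r=1$. Let $T=\nabla\phi$ be the Brenier map from $p$ to $\nu$, that is, the gradient of a convex function for which $T(X)\sim\nu$. Set

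$$\theta(I)=\frac1{2\pi e}\exp\Big(\frac{h(p)+h(\nu)-2I}{d}\Big).\tag{5}$$

**Theorem 1** (Bias–information inequality). *Every code with $I<\infty$ satisfies*

$$-\mathbb E[b(X)\cdot T(X)]\ge d\,\theta(I),\qquad\text{and hence}\qquad\|b\|_r\ge d^{1/r}\,\theta(I).\tag{6}$$

In one dimension this reads

$$\|b\|_1\ge\frac{e^{h(p)-2I}}{\pi e},\qquad\|b\|_2\ge\frac{e^{h(p)-2I}}{\sqrt{2\pi e}},\qquad\|b\|_\infty\ge\frac{e^{h(p)-2I}}{\pi}.$$

For $r=2$, the bound in any dimension is $\sqrt{dN}\,e^{-2I/d}$. It improves (4) by the factor $\sqrt{\operatorname{tr}\operatorname{Cov}X/(dN)}$, which can be arbitrarily large. An isotropic Gaussian prior with additive isotropic Gaussian noise gives equality at every SNR.

The first inequality in (6) also constrains the direction of the bias. When $d=r=1$, we have $T=2F-1$, where $F$ is the prior distribution function. Only bias pointing toward the prior median contributes positively to the left side. This attractive part must therefore meet the whole bound by itself, and any repulsion from the median comes in addition to it.

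The proof applies Fathi's transport form of the Blaschke–Santaló inequality [10] to each posterior. Testing against a map onto the ball comes from transport proofs of the isoperimetric inequality [11]. Serre [12] uses a related argument to bound the divergence of a positive matrix field, and the multivariate form of (2) is such a divergence, $pb\approx\operatorname{div}(pJ^{-1})$. Theorem 1 requires no high-SNR approximation.

## 4 Transport codes attain the bound

For $\tau>0$, define the *transport code* as the joint distribution of $X\sim p$ and $Y\sim\nu$ that maximizes

$$\mathbb E[X\cdot Y]-\tau\,I(X;Y).\tag{7}$$

This is an entropic optimal transport problem. Its solution is an exponential family with natural parameter $x/\tau$:

$$p_\tau(y\mid x)=\nu(y)\exp\Big(\frac{x\cdot y-f(x)-g(y)}{\tau}\Big).\tag{8}$$

The function $f$ normalizes the density, and $g$ makes the overall response distribution equal to $\nu$. Write $b_\tau$, $I_\tau$ and $J_\tau$ for the bias, mutual information and Fisher information of this code.

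**Theorem 2** (Least bias at a given information rate). *For each $1\le r\le\infty$:*

*(a) For every $\tau>0$, $\|b_\tau\|_r\le d^{1/r}\tau$.*

*(b) As $\tau\to0$, $\theta(I_\tau)/\tau\to1$. Consequently, as $R\to\infty$,*

$$\inf_{\text{codes with }I\le R}\|b\|_r=(1+o(1))\,d^{1/r}\,\theta(R).\tag{9}$$

*(c) As $\tau\to0$, the mean response $\mathbb E[Y\mid x]$ tends to $T$ in $L_2(p)$. On any open set where $p$ is bounded away from zero, $\tau J_\tau\to\nabla^2\phi$ in the sense of distributions.*

Thus the constant in Theorem 1 is optimal for each prior separately, including rough priors and those with disconnected support. Part (a) rests on an exact formula. For $r>1$,

$$b_\tau(x)=\tau\,\mathbb E[\nabla\log\nu(Y)\mid X=x].\tag{10}$$

The size of the bias is therefore controlled by the response distribution, with no derivatives of the prior involved.

For $r=1$, the limit in (c) satisfies $\det\nabla^2\phi=\omega_d\,p$ at $p$-almost every point. In this limiting sense, the code that minimizes mean absolute bias obeys the power law $\det J\propto p$ in every dimension. In one dimension its mean response tends to $2F-1$, the histogram-equalizing response curve of Laughlin [13].

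Part (b) amounts to an expansion of $I_\tau$. Malamut and Sylvestre [14, Theorem 2.3], building on [15], proved that expansion for compactly supported marginals of finite Fisher information. None of our reference densities meets both conditions, so we give a direct proof.

## 5 Least bias under power-law resource constraints

We now relate bias to discriminability. In this section $d=1$, and $p$ is continuous on an open interval $\mathcal X$ and zero outside it. Call a code *regular* if it has densities $p(y\mid x)$ with respect to a fixed measure, and $x\mapsto\sqrt{p(\cdot\mid x)}$ is locally absolutely continuous from $\mathcal X$ into $L_2$. Its Fisher information is $J(x)=4\|\partial_x\sqrt{p(\cdot\mid x)}\|_{L_2}^2$.

### 5.1 Small bias requires fine discrimination

**Theorem 3** (Bias–discriminability inequality). *Suppose a sequence of regular codes has $\|b_n\|_1\le B_n$, where $0<B_n\to0$. Then for every continuous $w\ge0$ on $\mathcal X$,*

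$$\liminf_{n\to\infty}\int_{\mathcal X}w\,\sqrt{B_nJ_n/2}\,dx\ \ge\ \int_{\mathcal X}w\sqrt p\,dx.\tag{11}$$

*In particular, if a family of regular codes has $J_k/k\to p^q$ locally uniformly on $\{p>0\}$, then*

$$\liminf_{k\to\infty}k\,\|b_k\|_1\ \ge\ 2\sup_{x:\,p(x)>0}p(x)^{1-q}.\tag{12}$$

Informally, (11) says that $\|b\|_1\gtrsim2\,p(x)D(x)^2$ at every $x$, after local averaging of $1/D$. Poor discrimination in one region forces bias, although the bias may appear elsewhere.

When $p$ is positive and $C^1$ on $\mathcal X$, inequality (12) applies to the Gaussian encoder $\mathcal N(x,1/(kp(x)^q))$ of [1]. At $q=1$ it gives $\|b\|_1\ge(2-o(1))/k$, even though the right side of (2) is identically zero. Heuristically, the accumulated bias $\int_{-\infty}^xpb$ stays near $p/J=1/k$ over the bulk of the prior. It must vanish at both ends, so the extreme stimuli carry the bias.

For the repulsive codes $q>1$, (12) shows that $k\|b\|_1\to\infty$ whenever $p$ takes arbitrarily small positive values. The $1/k$ scaling in (1) then fails on average over the prior.

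### 5.2 The optimal exponent does not depend on the constraint

**Theorem 4** (Least bias at a given Fisher budget). *Suppose also that $\mathcal X$ and $p$ are bounded. Let $\beta\ge1/2$ and $k=(c/\int p^\beta)^{1/\beta}$. As $c\to\infty$,*

$$\inf\Big\{\|b\|_1:\ \text{regular codes with }\int_{\mathcal X}J^\beta dx\le c\Big\}=\frac{2+o(1)}{k}.\tag{13}$$

*Transport codes with $r=1$ attain this asymptotically. Every family that does so satisfies $\sqrt{J/k}\to\sqrt p$. The convergence is in $L_{2\beta}(\mathcal X)$ if $\beta>1/2$, and against bounded continuous test functions if $\beta=1/2$.*

In [1], an objective with exponent $\alpha$ yields $q=1/(\alpha+\beta)$, so the optimal code depends on the constraint. Minimizing mean absolute bias selects $q=1$ for every $\beta\ge1/2$, including the value $\beta=1/2$ used by Wei and Stocker.

## 6 Discussion

We have determined how small the bias of a posterior-mean observer can be at high information rates, with a matching lower bound that holds at all rates. Under the assumptions of Theorem 4, the zero crossing found by Morais and Pillow identifies the allocation of least mean absolute bias. That bias nevertheless remains of order $1/k$.

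Theorem 1 can be stated without reference to a neural representation. Any estimate that is *calibrated*, meaning $\mathbb E[X\mid\hat X]=\hat X$, is the posterior mean for the code $Y=\hat X$. It therefore obeys (6) with $I=I(X;\hat X)$. Every quantity in this version is determined by the joint distribution of stimuli and reports.

Our results concern the posterior mean under the true prior, on a Euclidean stimulus space. They do not carry over unchanged to the circle, where a uniform prior with symmetric noise has no circular bias. We have not treated the posterior median or mode, Fisher constraints in higher dimensions, or the exact minimum at finite $I$ for general priors.

# Supplementary Materials

## S1 Results used in the proofs

All distributions in this section have densities and finite variance.

**(F1) Brenier–McCann** [11, Theorems 2.12 and 4.8; 16]. There is a convex $\phi$ whose gradient $T$ carries $p$ to $\nu$. Any coupling of the form $(X,\nabla\phi(X))$ is the unique maximizer of $\mathbb E[X\cdot Y]$ among couplings of its marginals. At $p$-almost every $x$, the map $T$ is differentiable relative to its domain of definition. Its derivative $H(x)$ is positive definite, and $p(x)=\nu(T(x))\det H(x)$.

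**(F2) Fathi** [10, Theorem 1.1 and eq. (2)]. Suppose $Z$ and $U$ have finite entropies, $\mathbb EZ=0$, and their coupling maximizes $\mathbb E[Z\cdot U]$. Then

$$\mathbb E[Z\cdot U]\ge h(Z)+h(U)-d\log2\pi.$$

**(F3) Entropic transport** [17, Theorem 4.2]. Problem (7) has a unique maximizer. It has the form (8), with measurable real-valued $f$ and $g$.

**(F4)** [18, Lemma 5.5]. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.

## S2 Proof of Theorem 1

Let $U=T(X)$. By data processing, $I(U;Y)\le I<\infty$. The conditional laws of $X$ and $U$ given $Y$ therefore almost surely have densities, finite variances and finite entropies. Their average entropies satisfy

$$h(X\mid Y)=h(p)-I,\qquad h(U\mid Y)\ge h(\nu)-I.$$

Put $\theta=\theta(I)$ and $Z=(X-\hat X)/\theta$. Given $Y=y$, the variable $Z$ is centered, and $U=\nabla\phi(\hat x(y)+\theta Z)$ is the gradient of a convex function of $Z$. By (F1), this conditional coupling is optimal. Apply (F2) conditionally and average over $y$:

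$$\frac1\theta\,\mathbb E[(X-\hat X)\cdot U]\ \ge\ h(p)+h(\nu)-2I-d\log(2\pi\theta)=d.$$

The last equality is (5). Together with (3), this proves the first inequality in (6).

Under $\nu$ we have $\|U\|_s=d^{1/s}$, including when $s=\infty$. Hölder's inequality gives $d\theta\le d^{1/s}\|b\|_r$, which is the second inequality. ∎

## S3 Proof of Theorem 2

### S3.1 The bias of the transport code

Let $\mathcal Y$ be the interior of the support of $\nu$. The marginal constraints say that, for $\nu$-almost every $y$ and $p$-almost every $x$,

$$g(y)=\tau\log\int p(x)e^{(x\cdot y-f(x))/\tau}dx,\qquad f(x)=\tau\log\int\nu(y)e^{(x\cdot y-g(y))/\tau}dy.\tag{14}$$

We use these convex versions of $f$ and $g$. Since $g$ is finite almost everywhere on $\mathcal Y$, it is finite on all of $\mathcal Y$. The posteriors $p(x)e^{(x\cdot y-f(x)-g(y))/\tau}$ thus form an exponential family in $y\in\mathcal Y$, and we may differentiate under the integral.

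For a bounded measurable vector field $u$, the function $\bar u(y)=\mathbb E[u(X)\mid Y=y]$ is bounded and smooth, with

$$\tau\operatorname{div}\bar u(y)=\mathbb E[(X-\hat X)\cdot u(X)\mid Y=y].$$

The right side is $\nu$-integrable, so (3) gives

$$-\mathbb E[b_\tau(X)\cdot u(X)]=\tau\int_{\mathcal Y}\nu\,\operatorname{div}\bar u\,dy.\tag{15}$$

Suppose $r>1$. Integrate by parts with smooth cutoffs, whose contribution vanishes in the limit because $\bar u$ is bounded. The right side of (15) becomes $-\tau\,\mathbb E[u(X)\cdot\nabla\log\nu(Y)]$. As $u$ is arbitrary, (10) follows. Since $|\nabla\log\nu(y)|=|y|^{s-1}$, conditional Jensen gives

$$\|b_\tau\|_r\le\tau\,\big\||Y|^{s-1}\big\|_r=\tau d^{1/r}.$$

Suppose $r=1$. Apply the divergence theorem on balls whose radii increase to $1$. The ratio of surface area to volume of the unit ball is $d$, so (15) is at most $\tau d\sup|u|$. Take $u=-b_\tau/|b_\tau|$, with $u=0$ where $b_\tau=0$. This proves (a).

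### S3.2 A nearly optimal coupling

Define

$$I^*_\tau=\tfrac12\big(h(p)+h(\nu)\big)-\tfrac d2\log(2\pi e\tau),$$

so that $\theta(I^*_\tau)=\tau$. Minimizing over couplings of $p$ and $\nu$, let

$$\Phi(\tau)=\min\big\{\mathbb E[X\cdot T(X)]-\mathbb E[X\cdot Y]+\tau I(X;Y)\big\}.$$

The transport code attains this minimum, and $\Phi\ge0$ by (F1). We claim that

$$\Phi(\tau)/\tau\le I^*_\tau+d/2+o(1)\qquad(\tau\to0).\tag{16}$$

Put $\rho(x,x')=\frac12(x-x')\cdot(T(x)-T(x'))\ge0$. Let $(X,X')$ have a symmetric density $\mu$ with both marginals $p$, and take $Y=T(X')$. Symmetry gives $\mathbb E[X\cdot T(X)]-\mathbb E[X\cdot Y]=\mathbb E\rho(X,X')$. Data processing then gives

$$\frac{\Phi(\tau)}\tau\le\mathcal E(\mu):=\iint\mu(x,x')\Big[\frac{\rho(x,x')}\tau+\log\frac{\mu(x,x')}{p(x)p(x')}\Big]dx\,dx'.$$

We build $\mu=\mu_1+\mu_0$ from a Metropolis-type main part and a remainder. The remainder uses block approximation and Minty's variable $x+T(x)$, two devices that appear in [14, 19].

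*The main part.* Let $G\subset\{p>0\}$ be a set of full prior probability on which the pointwise conclusions of (F1) hold. For $x\in G$, let $\gamma_x$ be the density of $\mathcal N(x,\tau H(x)^{-1})$, and put

$$z(x)=\sqrt{p(x)\,\nu(T(x))}=p(x)/\sqrt{\det H(x)}.$$

Set $\mu_1=0$ outside $G\times G$. On $G\times G$, set

$$\mu_1(x,x')=\min\Big\{p(x)\gamma_x(x'),\ \ p(x')\gamma_{x'}(x),\ \ \frac{p(x)p(x')\,e^{-\rho(x,x')/\tau}}{(2\pi\tau)^{d/2}\sqrt{z(x)z(x')}}\Big\}.$$

This is symmetric, and its marginal $p_1$ satisfies $p_1\le p$.

Almost every $x\in G$ is a density point of $G$ at which the measurable functions $p$ and $H$ are approximately continuous. Fix such an $x$ and write $x'=x+\sqrt\tau\,v$. Differentiability of $T$ gives $\rho/\tau\to\frac12v^\top H(x)v$. After multiplication by $\tau^{d/2}$, each of the three terms in the minimum therefore converges, locally in measure in $v$, to

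$$p(x)\,\mathcal N(v;0,H(x)^{-1}).$$

The first term equals this limit, so it dominates the minimum. Hence $p_1(x)\to p(x)$.

Let $p_0=p-p_1$ and $\eta=\int p_0$. By dominated convergence, $\int p_0|\xi|\to0$ for every $\xi\in L_1(p)$, and in particular $\eta\to0$. The function $\log z$ is $p$-integrable, with mean $-\frac12(h(p)+h(\nu))$. Bounding $\mu_1$ inside the logarithm by the third term of the minimum, we obtain

$$\mathcal E(\mu_1)\le-(1-\eta)\tfrac d2\log(2\pi\tau)-\int p_1\log z=-(1-\eta)\tfrac d2\log(2\pi\tau)+\tfrac12\big(h(p)+h(\nu)\big)+o(1).\tag{17}$$

*The remainder.* Partition $\mathbb R^d$ into cubes $C_j$ of side $\sqrt\tau\le1$. Let

$$Q_j=\{x\in G:x+T(x)\in C_j\},\qquad m_j=\int_{Q_j}p_0.$$

For each $j$ with $m_j>0$, set $\mu_0(x,x')=p_0(x)p_0(x')/m_j$ on $Q_j\times Q_j$. Set $\mu_0=0$ elsewhere. Then $\mu_0$ is symmetric with marginal $p_0$.

The inequality $a\cdot a'\le|a+a'|^2/4$ gives $\rho\le d\tau/8$ on $Q_j\times Q_j$. Let $w_j$ be the standard Gaussian probability of $C_j$. Using $p_0\le p$ and then the log-sum inequality,

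$$\mathcal E(\mu_0)\le\frac{d\eta}8+\sum_jm_j\log\frac1{m_j}\le\frac{d\eta}8-\eta\log\eta+\sum_jm_j\log\frac1{w_j}.$$

For every $x\in Q_j$, we have $\log(1/w_j)\le\frac d2\log(2\pi/\tau)+|x+T(x)|^2+d$. Since $|x+T(x)|^2$ is $p$-integrable,

$$\mathcal E(\mu_0)\le-\eta\,\tfrac d2\log(2\pi\tau)+o(1).\tag{18}$$

Finally, convexity of $t\log t$ gives

$$\mathcal E(\mu_0+\mu_1)\le\mathcal E(\mu_0)+\mathcal E(\mu_1)-\eta\log\eta-(1-\eta)\log(1-\eta).$$

The last two terms tend to zero, so (17) and (18) prove (16).

### S3.3 The information carried by the transport code

Theorem 1 and part (a) give $\theta(I_\tau)\le\tau$. Thus $I_\tau\ge I^*_\tau$ for every $\tau$.

The function $\Phi$ is a minimum of affine functions, and $I_\tau$ is the slope of one that attains the minimum at $\tau$. So $\Phi$ is concave, $I_\tau$ is nonincreasing, and $\Phi'(\tau)=I_\tau$ almost everywhere. By (16), $\Phi(0+)=0$. Since $\int_0^\tau I^*_t\,dt=\tau(I^*_\tau+d/2)$, inequality (16) says that

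$$\int_0^\tau(I_t-I^*_t)\,dt=o(\tau),$$

with a nonnegative integrand. For fixed $0<\lambda<1$, monotonicity gives

$$(1-\lambda)\tau\,(I_\tau-I^*_{\lambda\tau})\le\int_{\lambda\tau}^\tau(I_t-I^*_t)\,dt=o(\tau).$$

Hence $\limsup(I_\tau-I^*_\tau)\le\frac d2\log(1/\lambda)$. Letting $\lambda\uparrow1$ shows that $I_\tau-I^*_\tau\to0$, that is, $\theta(I_\tau)/\tau\to1$.

Given $\epsilon>0$, choose $\tau=(1+\epsilon)\theta(R)$. Then $I_\tau=R-\frac d2\log(1+\epsilon)+o(1)\le R$ for large $R$. Part (a) gives the upper bound in (9), and Theorem 1 gives the lower bound. This proves (b).

### S3.4 The limiting Fisher information

Since $\Phi(\tau)\to0$, every weak limit of the transport couplings maximizes $\mathbb E[X\cdot Y]$. By (F1), the couplings converge to the law of $(X,T(X))$. The marginals are fixed and have finite variance, so

$$\mathbb E|Y-S(X)|^2\to\mathbb E|T(X)-S(X)|^2$$

for every bounded continuous $S$. Approximating $T$ by such maps in $L_2(p)$ gives $\mathbb E|Y-T(X)|^2\to0$. Hence $\mathbb E[Y\mid x]\to T$ in $L_2(p)$.

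On an open set where $p$ is bounded away from zero, the convex function $f$ is finite. The usual exponential-family identities there are

$$\nabla f=\mathbb E[Y\mid x],\qquad J_\tau=\operatorname{Cov}(Y\mid x)/\tau^2=\nabla^2f/\tau.$$

On that set $\nabla f\to\nabla\phi$ in Lebesgue $L_2$. Taking distributional derivatives proves (c). ∎

## S4 Proof of Theorem 3

Fix a regular code with $\|b\|_1\le B$.

*Errors that cross a threshold.* Define $\Lambda(t)=\mathbb E[b(X)\mathbf 1_{X\le t}]$. Since $\mathbb Eb(X)=0$, we have $\Lambda(t)\le B/2$. Since also $\mathbb E[(\hat X-X)\mathbf 1_{\hat X\le t}]=0$,

$$\Lambda(t)=\mathbb E\Big[|\hat X-X|\,\mathbf 1\{\min(X,\hat X)\le t<\max(X,\hat X)\}\Big]\le B/2.\tag{19}$$

*Localization.* Let $A=[a_0,a_1]\subset\mathcal X$ have length $\ell$, and suppose $p\ge m>0$ on $A$. Let $\tilde X=\tilde x(Y)$ be the point of $A$ nearest to $\hat X$. Put

$$\tilde b(x)=\mathbb E[\tilde X-x\mid x],\qquad\sigma(x)^2=\mathbb E[(\tilde X-x)^2\mid x].$$

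When $X\in A$, the part of $A$ between $X$ and $\hat X$ has length $|\tilde X-X|\le|\hat X-X|$. Integrating (19) over $t\in A$ therefore gives

$$m\int_A\sigma^2dx\le\ell B/2.\tag{20}$$

If $X$ is interior to $A$ and $\tilde X\ne\hat X$, then the error crosses $a_0$ or $a_1$. Thus $\mathbb E[|\tilde X-\hat X|\mathbf 1_{X\in A}]\le\Lambda(a_0)+\Lambda(a_1)\le B$, and

$$m\int_A|\tilde b|\,dx\le2B.\tag{21}$$

*Comparing nearby stimuli.* We use the Hellinger form of the Cramér–Rao argument, as in [9]. Write $\psi_x=\sqrt{p(\cdot\mid x)}$, with norms and inner products taken in $L_2$ of the response space. For $0<\delta<\ell$ and $x\in A'=[a_0,a_1-\delta]$, define

$$j(x)=\frac1\delta\int_x^{x+\delta}\sqrt J,\qquad S(x)=\frac{\sigma(x)+\sigma(x+\delta)+\delta}2,\qquad\varepsilon(x)=\frac{|\tilde b(x)|+|\tilde b(x+\delta)|}\delta.$$

Regularity gives $\|\psi_{x+\delta}-\psi_x\|\le\delta j(x)/2$. The triangle inequality gives $\|(\tilde x-x)(\psi_{x+\delta}+\psi_x)\|\le2S(x)$. By Cauchy–Schwarz,

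$$\delta+\tilde b(x+\delta)-\tilde b(x)=\big\langle\psi_{x+\delta}-\psi_x,\ (\tilde x-x)(\psi_{x+\delta}+\psi_x)\big\rangle\le\delta\,j(x)S(x).$$

So $1-\varepsilon\le jS$. Because $1-\varepsilon\le1$, it follows that $1-\varepsilon\le(jS)^{2/3}$.

Integrate this over $A'$. Use (21) on the left. On the right, use Hölder's inequality, followed by $\int_{A'}j\le\int_A\sqrt J$ and (20):

$$\ell-\delta-\frac{4B}{m\delta}\le\Big(\int_{A'}j\Big)^{2/3}\Big(\int_{A'}S^2\Big)^{1/3}\le\ell^{1/3}\Big[\Big(\sqrt{\frac B{2m}}+\frac\delta2\Big)\int_A\sqrt J\Big]^{2/3}.$$

Now take $B=B_n$ and $\delta=B_n^{3/4}$. Then $B/\delta\to0$ and $\delta/\sqrt B\to0$, so

$$\liminf_n\int_A\sqrt{B_nJ_n/2}\,dx\ge\ell\sqrt m.$$

Sum this over finitely many non-overlapping intervals $A$, with $m=\min_Ap$ and weights $\min_Aw$. By continuity, the supremum of the resulting sums is $\int w\sqrt p$. This proves (11).

For (12), suppose that $k\|b_k\|_1\le\lambda$ along a subsequence, for some $\lambda>0$. Apply (11) with $B=\lambda/k$ and with $w$ compactly supported in $\{p>0\}$. This gives $\int w\sqrt{\lambda p^q/2}\ge\int w\sqrt p$ for all such $w$. Hence $\lambda\ge2p(x)^{1-q}$ wherever $p(x)>0$. ∎

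## S5 Proof of Theorem 4

### S5.1 Lower bound and uniqueness of the allocation

Put $v=\sqrt{J/k}$. The constraint becomes $\int v^{2\beta}\le\int p^\beta$. Suppose $k\|b\|_1\le\lambda$ along a sequence with $c\to\infty$. Apply (11) with $B=\lambda/k$ and $w=p^{\beta-1/2}$, where $w=1$ if $\beta=1/2$. Together with Hölder's inequality, this gives

$$\sqrt{2/\lambda}\int p^\beta\le\liminf\int wv\le\limsup\int wv\le\int p^\beta.$$

Thus $\lambda\ge2$, which is the lower bound in (13).

Now suppose $k\|b\|_1\to2$. The same chain shows that $\int wv\to\int p^\beta$. If $\beta>1/2$, Hölder's inequality then forces the $L_{2\beta}$ norm of $(v+\sqrt p)/2$ to tend to that of $\sqrt p$. Uniform convexity of $L_{2\beta}$ gives $v\to\sqrt p$.

If $\beta=1/2$, let $0\le w\le1$ be continuous. Apply (11) to both $w$ and $1-w$, and use $\int v\le\int\sqrt p$. This gives $\int wv\to\int w\sqrt p$.

### S5.2 The Fisher cost of the transport code

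Take $r=1$, so that $\nu=1/2$ on $(-1,1)$. The response is bounded, so (14) defines a smooth $f$ on all of $\mathbb R$, and the code is regular. Since $f'(x)=\mathbb E[Y\mid x]\in[-1,1]$,

$$\int_{\mathcal X}\tau J_\tau\,dx=\int_{\mathcal X}f''dx\le2.$$

By Theorem 2(a), we may apply (11) with $B=\tau$ and $w=\sqrt p$. It follows that

$$\int_{\mathcal X}\Big(\sqrt{\tau J_\tau/2}-\sqrt p\Big)^2dx\le2-2\int_{\mathcal X}\sqrt p\,\sqrt{\tau J_\tau/2}\,dx\longrightarrow0.\tag{22}$$

To pass from (22) to all powers $\beta$, we show that

$$\tau J_\tau\le72M,\qquad M=\sup p.\tag{23}$$

Fix $x_0$, and let $\mathbb E_0$ denote expectation given $X=x_0$. Put $y_0=\mathbb E_0Y$ and $K=\sup_yp_\tau(y\mid x_0)$. This density is log-concave because $g$ is convex. So (F4) gives $K<\infty$ and $\operatorname{Var}(Y\mid x_0)\le K^{-2}$.

A density bounded by $K$ has mean absolute deviation at least $1/(4K)$. The positive and negative parts of $Y-y_0$ therefore each have mean at least $1/(8K)$. From $e^a\ge1+a+\frac12a_+^2$ and Jensen's inequality,

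$$\mathbb E_0e^{t(Y-y_0)}\ge1+\frac{t^2}{128K^2}\qquad(t\in\mathbb R).$$

By (8), $p_\tau(y_0\mid x_0+\tau t)=p_\tau(y_0\mid x_0)/\mathbb E_0e^{t(Y-y_0)}$. Evaluating the marginal constraint (14) at $y_0$ gives

$$\frac12=\int p(x)\,p_\tau(y_0\mid x)\,dx\le M\tau K\int_{\mathbb R}\frac{dt}{1+t^2/(128K^2)}=\pi\sqrt{128}\,M\tau K^2.$$

Hence $\operatorname{Var}(Y\mid x_0)\le K^{-2}\le72M\tau$. Since $J_\tau=\operatorname{Var}(Y\mid x)/\tau^2$, this proves (23).

On the bounded interval $\mathcal X$, (22) and (23) imply $\int(\tau J_\tau/2)^\beta\to\int p^\beta$. Given $\epsilon>0$, choose $\tau=2(1+\epsilon)/k$. For large $c$,

$$\int_{\mathcal X}J_\tau^\beta\,dx=(1+o(1))(1+\epsilon)^{-\beta}c\le c,\qquad\|b_\tau\|_1\le\tau=\frac{2(1+\epsilon)}k.$$

Letting $\epsilon\to0$ gives the upper bound in (13). ∎
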